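# The Sharp Trade-off Between Queries, Tolerance and Rounds for Learning Sparse Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how many statistical, correlational or gradient queries a randomized algorithm needs to recover the support of a sparse function of $d$ variables. The result holds for every sufficiently small tolerance $\tau$ and for any fixed or unlimited number of rounds. Joshi, Misiakiewicz and Srebro placed this number between $\rho$ and $(1+\rho)\log d$, where $\rho=\tau^2d^k$ and $k$ is a leap or cover exponent. Neither bound is tight in general. For $\rho\ge1$, the answer is $\Theta(\rho+\log\log d)$ with adaptive queries and $\Theta(\rho\log d/\log(2\rho))$ with non-adaptive ones. In the adaptive case we also find the leading constant at $\rho=\Theta(1)$. We remove the assumption of a square-integrable likelihood ratio for statistical queries and for losses such as $\ell_1$, and we extend the characterization to mixtures of i.i.d. inputs.

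## 1 Introduction

A sparse function, or junta, depends on $P$ unknown coordinates of a $d$-dimensional input. It is a basic test case for feature learning, and the statistical query model [Kea98] is a standard way to measure its difficulty. On the hypercube, the cost of learning with correlational queries is governed by a *leap* exponent [ABM22, ABM23].

Joshi, Misiakiewicz and Srebro [JMS24] extended this picture to all product distributions and three query types: statistical ($\mathsf{SQ}$), correlational ($\mathsf{CSQ}$), and gradients of a loss $\ell$ ($\mathsf{DLQ}_\ell$). Let $k$ be their leap exponent for adaptive algorithms, or their cover exponent for non-adaptive ones, and put $\rho=\tau^2d^k$. Their Theorem 5.1 shows that $O(d^k)$ queries suffice at constant tolerance. It also shows that $\Omega(\rho)$ queries are necessary, provided certain likelihood ratios are square integrable. Their Remark 5.2 gives the upper bound $O((1+\rho)\log d)$ at general tolerance.

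To our knowledge, these are still the best general bounds for juntas. Later work developed leap exponents for multi-index models [DLB25, LM26], and trade-offs among width, precision and time for gradient oracles, including a one-round scheme for sparse parities [SDB26].

The bounds leave several questions open. At the critical tolerance $\tau\asymp d^{-k/2}$, they allow any answer between a constant and $\log d$. They do not determine the cost of an intermediate number of rounds. The lower bound also excludes noiseless labels with a continuous distribution. We resolve these questions as follows.

- *(a)* We find the randomized query complexity at all tolerances (Table 1). At the critical tolerance, the adaptive complexity is $(D+o(1))\log_{3/2}\log d$, where $D$ is a combinatorial parameter that we call the *leap depth*.
- *(b)* We do the same for each fixed number $R$ of rounds. The answer depends on two integers $k_R$ and $r_R$, both computed from the detectable sets of [JMS24].
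- *(c)* We drop the likelihood ratio assumption for $\mathsf{SQ}$ and $\mathsf{CSQ}$, and for the squared, $\ell_1$, quantile and Huber losses. For $\mathsf{SQ}$ this requires a correction to the exponents. For the hinge loss, we show that the lower bound of [JMS24] fails without the assumption.
- *(d)* We extend the characterization to inputs drawn from a mixture of i.i.d. distributions.

| Algorithms | Exponent $k$ | Bounds of [JMS24] | This paper |
|---|---|---|---|
| Non-adaptive | $k_1$ (cover) | $\Omega(\rho)$, $O((1+\rho)\log d)$ | $\Theta(1+G)$ |
| $R$ rounds | $k_R$ | not treated | $\Theta(1+\rho+G^{1/r_R})$ |
| Adaptive | $k_\infty$ (leap) | $\Omega(\rho)$, $O((1+\rho)\log d)$ | $\Theta(\rho+\Lambda)$ |

*Table 1: Number of queries needed for support recovery (Theorem 5.1).*

Here and throughout,
$$
\rho=\tau^2d^k,\qquad h(\rho)=\log\Big(2+\rho+\frac1\rho\Big),\qquad G=\frac{(1+\rho)\log d}{h(\rho)},\qquad \Lambda=\log_{3/2}\Big(2+\frac{\log d}{\log(2+1/\rho)}\Big). \tag{1}
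$$

As an example, take $\mathsf{CSQ}$ on the hypercube and the staircase $y=z_1+z_1z_2+z_1z_2z_3+z_1z_2z_3z_4$. For $R=1,2,3$, the pair $(k_R,r_R)$ is $(4,1)$, $(2,1)$ and $(2,3)$. For $R\ge4$ it is $(1,\lfloor R/4\rfloor)$. So at $\tau=1/d$, one, two, three and four rounds cost respectively
$$\Theta(d^2),\qquad\Theta(\log d),\qquad\Theta(\log^{1/3}d),\qquad\Theta(1)$$
queries. At $\tau=d^{-1/2}$, unlimited adaptivity costs $(4+o(1))\log_{3/2}\log d$ queries.

Several of our ideas come from other problems.

- For $P=1$ and $\rho\ge1$, the quantity $G$ matches Katona's bound for separating systems with sets of bounded size [Kat66].
- Indyk, Price and Woodruff [IPW11] reach $\log\log d$ measurements in compressed sensing by shrinking a candidate set, which raises the signal-to-noise ratio to the power $3/2$ at each step. Our adaptive algorithms use this mechanism.
- Price and Woodruff [PW13] proved lower bounds of order $\log\log d$ and $\log^{1/R}d$ in that setting by limiting the growth of information. Our lower bounds use a counting version of this idea, together with the second-moment argument of [ABM23, JMS24].

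The new difficulty is that a junta presents many overlapping searches. They interfere with one another, and partial progress in one can speed up another.

## 2 Setting

**Junta problems.** We use the model of [JMS24]. A problem $\mu$ consists of a law $\mu_x$ on a Polish space $\mathcal X$ and a kernel $\mu_{y|z}$ from $\mathcal X^P$ to a Polish space $\mathcal Y$. With $z\sim\mu_x^P$, write $\mu_{y,z}$ for the joint law and $\mu_y$ for the label marginal.

An injective map $s:[P]\to[d]$ defines a distribution $\mathcal D_s$, in which $x\sim\mu_x^d$ and $y$ is drawn from the kernel at $z=(x_{s(i)})_{i\le P}$. We write $\mathbb E_s$ for its expectation. The learner knows $\mu$ and must output the support $S=s([P])$.

**The likelihood ratio condition.** We say that $\mu$ has *finite $\chi^2$* if $\mu_{y,z}$ has a square-integrable density with respect to $\mu_y\otimes\mu_x^P$. This is one of the $2^P$ conditions in [JMS24, Assumption 2.1].

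**Constants.** Constants may depend on $\mu$, the query type and a finite round budget $R$. They never depend on $d$ or $\tau$.

## 3 Query Types and Rounds of Adaptivity

Let $\|\cdot\|$ be the norm of $L^2(\mathcal D_0)$, where $\mathcal D_0=\mu_y\otimes\mu_x^d$. A query is a function $\phi(y,x)$ of finite norm that is integrable under every $\mathcal D_s$. A response $v$ is *valid* if
$$|v-\mathbb E_s\phi|\le\tau\|\phi\|.$$
Each query type $\mathsf A$ has a set $\Psi$ of test functions of the label. As in [JMS24], we take $\Psi\subseteq L^2(\mu_y)$.

| Type | Queries | $\Psi$ |
|---|---|---|
| $\mathsf{SQ}$ | arbitrary | $L^2(\mu_y)$ |
| $\mathsf{CSQ}$ | $y\,g(x)$ | multiples of $y$ |
| $\mathsf{DLQ}_\ell$ | $g(x)^{\mathsf T}\nabla\ell(f(x),y)$ | all $v^{\mathsf T}\nabla\ell(u,\cdot)$ |

The last query is the derivative at $\omega=0$ of the loss of the model $f+\omega g$.

An $R$-round algorithm submits $R$ batches of queries, each chosen after the previous batches are answered. A randomized algorithm *succeeds* if, for every $s$, with probability at least $2/3$ it outputs $S$ under all valid responses. Let $Q_R$ be the least total number of queries of a successful $R$-round algorithm. Let $Q_R^{\det}$ be the same quantity for deterministic algorithms. We write $R=\infty$ when the number of rounds is unrestricted.

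Call a loss *robust* if $\ell(u,y)=\varphi(u-y)$, where $\varphi:\mathbb R\to\mathbb R$ is convex, Lipschitz, differentiable away from $0$, and uniquely minimized at $0$. The value $\varphi'(0)$ is any fixed subgradient. The $\ell_1$, quantile and Huber losses are robust.

**Definition 1.** The pair $(\mu,\mathsf A)$ is *admissible* in each of the following cases:

- (i) $\mathsf A=\mathsf{SQ}$;
- (ii) $\mathsf A=\mathsf{CSQ}$, or $\mathsf A=\mathsf{DLQ}_\ell$ with the squared loss;
- (iii) $\mathsf A=\mathsf{DLQ}_\ell$ with a robust loss;
- (iv) $\mathsf A$ is any of the three types, with any loss, and $\mu$ has finite $\chi^2$.

## 4 Round Exponents and Leap Depth

Following [JMS24], a nonempty $U\subseteq[P]$ is *detectable* if
$$\mathbb E_{\mu}\Big[T(y)\prod_{i\in U}T_i(z_i)\Big]\neq0$$
for some $T\in\Psi$ and some centered $T_i\in L^2(\mu_x)$. Let $\mathcal C$ be the family of detectable sets. Without finite $\chi^2$, some of these sets can carry an unbounded signal.

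**Definition 2 (Free coordinates).** For nonempty $U$, let $\operatorname{amp}(U)$ be the supremum of $\mathbb E_\mu\psi(y,z_U)$ over bounded $\psi$ that are centered in each $z_i$, $i\in U$, and have norm at most $1$ in $L^2(\mu_y\otimes\mu_x^U)$. Call $U$ *singular* if $\operatorname{amp}(U)=\infty$. For $\mathsf{SQ}$, let $F$ be the union of the singular sets. For the other query types, let $F=\emptyset$.

By Cauchy–Schwarz, finite $\chi^2$ implies $F=\emptyset$. In the rest of this section, suppose that $\bigcup\mathcal C=[P]$ and $F\ne[P]$.

**Definition 3 (Round exponents).** For integers $k,r\ge1$, the *$(k,r)$-process* assigns levels $\lambda_t(i)\in\{0,\dots,r\}$ to the coordinates $i\in[P]$, starting from $\lambda_0=0$. Let $A_t=\{i:\lambda_t(i)=r\}$. In round $t+1$, the coordinates in $F$ are offered level $r$. In addition, for each $U\in\mathcal C$, with $W=U\setminus A_t$:

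- if $|W|<k$, the coordinates in $W$ are offered level $r$;
- if $|W|=k$, they are offered level $1+\max_{j\in W}\lambda_t(j)$.

Each coordinate takes the maximum of its current level and its offers. The process *finishes in $R$ rounds* if $A_R=[P]$.

Let $k_R$ be the least $k$ for which the $(k,1)$-process finishes in $R$ rounds. Let $r_R$ be the largest $r$ for which the $(k_R,r)$-process does.

A level measures partial knowledge of the location of a coordinate. A search over fewer than $k$ unknown coordinates is completed at once. A search over exactly $k$ advances one level beyond the best-located of them.

To relate this to the earlier exponents, put
$$\Gamma_k(A)=A\cup F\cup\bigcup\{U\in\mathcal C:|U\setminus A|\le k\}.$$
When $r=1$, we have $A_t=\Gamma_k^t(\emptyset)$. When $r>R$, the second rule cannot offer level $r$ within $R$ rounds, so $A_R=\Gamma_{k-1}^R(\emptyset)$. It follows that $1\le r_R\le R$.

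The iterates of $\Gamma_k$ stabilize within $P$ steps, so we set $k_\infty=k_P$. If $F=\emptyset$, then $k_1$ and $k_\infty$ are the cover and leap exponents of [JMS24].

**Definition 4 (Leap depth).** With $k=k_\infty$, set
$$B_0=\Gamma_{k-1}^P(\emptyset),\qquad B_{j+1}=\Gamma_{k-1}^P(\Gamma_k(B_j)).$$
The *leap depth* $D\ge1$ is the least $j$ with $B_j=[P]$.

Thus $D$ counts the successive layers of leaps of size $k$ when smaller leaps cost nothing.

## 5 Main Result: The Query Complexity at Every Tolerance

**Theorem 5.1.** *Let $(\mu,\mathsf A)$ be admissible, with $\bigcup\mathcal C=[P]$ and $F\neq[P]$. Fix $1\le R\le\infty$, and use $k=k_R$ in (1). There are constants $C,c>0$ such that the following hold for all $d\ge C$ and $0<\tau\le c$.*

**(a) Bounded adaptivity.** *If $R<\infty$, then*
$$c\big(1+\rho+G^{1/r_R}\big)\le Q_R\le C\big(1+\rho+G^{1/r_R}\big).$$

**(b) Full adaptivity.** *If $R=\infty$, then*
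$$\max\{c\rho,\ D\Lambda-C\}\le Q_\infty\le D\Lambda+C(\rho+\log\Lambda).$$
*In particular, $Q_\infty=\Theta(\rho+\Lambda)$. If $\tau\asymp d^{-k/2}$, then $Q_\infty=(D+o(1))\log_{3/2}\log d$.*

**(c) Deterministic algorithms.** *We have $Q_R^{\det}\le C(1+G)$. In particular, both $Q_1$ and $Q_1^{\det}$ are $\Theta(1+G)$.*

Appendix A contains the proof. The lower bounds hold for all $\tau>0$. At constant tolerance $G\asymp d^k$, so case (iv) with $R\in\{1,\infty\}$ recovers the characterization in [JMS24, Theorem 5.1].

**Remark 5.2.** The excluded cases are degenerate. If $\bigcup\mathcal C\neq[P]$, then by Lemma A.1 some coordinate of $s$ affects no query mean, and recovery is impossible. If $F=[P]$, then by Lemma A.3 a bounded number of non-adaptive queries suffices. So for $\mathsf{SQ}$ the classification covers every junta problem. Vempala and Wilmes [VW19] observed that noiseless real labels can make statistical queries very powerful. In the present oracle model, $F$ identifies the coordinates to which this applies.

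## 6 Relationship Between the Query Models

Randomization is needed for Theorem 5.1(b). Moreover, part (c) is the best deterministic bound that depends only on the exponent.

**Proposition 6.1 (Deterministic versus randomized).** *Fix $k\ge1$, and consider $\mathsf{SQ}$ or $\mathsf{CSQ}$ on the uniform hypercube with labels in $\{\pm1\}$. Both problems below have $k_\infty=k$ and $D=1$.*

- *(a) If $y=z_1\cdots z_k$, then $Q_\infty^{\det}=\Theta(\rho+\Lambda)$.*
- *(b) If $\mathbb E[y|z]=\frac12(z_1\cdots z_k-z_{k+1}\cdots z_{2k})$, then $Q_\infty^{\det}=\Theta(1+G)$.*

Under their likelihood ratio assumption, [JMS24] show that $\ell_1$ gradients are as powerful as $\mathsf{SQ}$. Their Remark 3.2 also states, without proof, that the assumption can be dropped for $\mathsf{CSQ}$ and for piecewise analytic losses. Theorem 5.1 confirms this for $\mathsf{CSQ}$ and for the squared and robust losses. The next result marks the limits of both statements.

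**Proposition 6.2 (Noiseless labels).** *Let $\mu_x$ be uniform on $[0,1]$.*

- *(a) Let $y=z_1+\dots+z_P \bmod 1$. At a small constant tolerance, $\mathsf{SQ}$ needs $O(1)$ queries, whereas $\mathsf{DLQ}_{\ell_1}$ needs $\Theta(d^P)$.*
- *(b) Let $y=z_1$. For every $d$ and $\tau$, one hinge-loss query recovers the support.*

Both propositions are proved in Appendix B.

## 7 Exchangeable Inputs

Independence of the coordinates can be relaxed. Suppose that each example is generated by drawing an unobserved probability measure $\theta$ on $\mathcal X$ from a known law, and then drawing $x\sim\theta^d$. By de Finetti's theorem, this covers every infinitely exchangeable input sequence.

Define $\mathcal D_0$ and finite $\chi^2$ using the product of the label marginal and the input marginal. Set $F=\emptyset$ and write $\theta T_i=\int T_i\,d\theta$. Call a nonempty $U$ detectable if, for some $T\in\Psi$ and bounded $T_i$, the variable
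$$m_U(\theta)=\mathbb E\Big[T(y)\prod_{i\in U}\big(T_i(z_i)-\theta T_i\big)\,\Big|\,\theta\Big]$$
is not almost surely zero.

**Theorem 7.1.** *With these definitions, parts (a) and (b) of Theorem 5.1 hold for mixtures of i.i.d. inputs in cases (ii), (iii) and (iv) of Definition 1.*

The proof is in Appendix C. Conditioning on $\theta$ matters. Suppose the coordinates are signs whose common mean is $\pm1/2$ with equal probability, and $y=z_1z_2z_3z_4$. Then $y$ is independent of each single $z_i$. Yet every singleton is detectable, so $k_1=1$.

## 8 Conclusion and Outlook

The detectable and singular sets of a junta determine its randomized query complexity up to constants, at all small tolerances and for every round budget. At the critical tolerance, they also determine the leading constant of the adaptive complexity.

**Deterministic adaptivity.** Proposition 6.1 shows that the deterministic complexity is sensitive to cancellations. We have not determined it for each individual problem when $R\ge2$.

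**Scope.** We count queries rather than time, keep $P$ fixed, and assume that the link is known. General losses without finite $\chi^2$ remain open, as does the corresponding trade-off for queries normalized in $L^\infty$.

## A Proof of Theorem 5.1

### A.1 Preliminaries

A *$U$-tuple* is an injective map $\alpha:U\to[d]$. We write $x_\alpha=(x_{\alpha(i)})_{i\in U}$, and $s_U$ for the restriction of $s$ to $U$. Let $\mathcal C'=\{U\in\mathcal C:U\not\subseteq F\}$. The next two lemmas are proved in Appendix B.

**Lemma A.1.** *If $(\mu,\mathsf A)$ is admissible, then every query $\phi$ of type $\mathsf A$ has a decomposition, valid for all $s$,*
$$\mathbb E_s\phi=a_0(s_F)+\sum_{U\in\mathcal C'}a_U(s_U),\qquad \sum_\alpha a_U(\alpha)^2\le C\|\phi\|^2.$$

**Lemma A.2.** *For fixed $K$ and all $q\ge1$, $\rho>0$, at most $\exp\big(C_K\,q\,h(\rho)/(1+\rho)\big)$ vectors $n\in\mathbb Z^q$ satisfy $\|n\|_2^2\le Kq/\rho$.*

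For an integer $q\ge1+\rho$, define
$$b_0=0,\qquad b_m=\frac{q^mh(\rho)}{1+\rho}=\frac{q^m\log d}{G}\quad(m\ge1).$$
Since $\log q\le\log(1+\rho)+q/(1+\rho)$, we have
$$\max\{1,\ \log(1+\rho),\ \log(1/\rho)\}\le h(\rho)\le b_1,\qquad q/\rho\le e^{3b_1}. \tag{2}$$

### A.2 Lower bounds

**The oracle.** Fix a decomposition from Lemma A.1 for each query. Put $\delta=2^{-P}\tau\|\phi\|$, and let $n_U$ be $a_U(s_U)/\delta$ rounded toward zero. If $\|\phi\|=0$, set $n_U=0$. The oracle returns
$$a_0(s_F)+\delta\sum_{U\in\mathcal C'}n_U,$$
which is a valid response. Draw $s$ uniformly. By averaging, it suffices to rule out deterministic algorithms that succeed against this oracle with probability $2/3$ over $s$.

**Histories.** Let $E$ be a set of maps $s$, and let $H\subseteq[P]$. Say that $E$ *has at most $N$ histories over $H$* at a given time if, for each value of $s_H$, the members of $E$ with that value produce at most $N$ transcripts up to that time. In that case, each query of the next round satisfies
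$$\mathbb E[n_U^2\mathbf 1_E]\le CN\tau^{-2}d^{-|U\setminus H|}. \tag{3}$$
To see this, condition on $s_H$. On $E$, the query is one of at most $N$ fixed queries, so we may bound $n_U^2\mathbf 1_E$ by the sum over them. The tuple $s_U$ is uniform over at least $(d/2)^{|U\setminus H|}$ values. Lemma A.1 now gives (3).

**Failure criterion.** Suppose that, at termination, an event of probability at least $3/4$ has at most $\sqrt d$ histories over some $H\ne[P]$. Pick $i\notin H$. Given $s_H$, the outputs of size $P$ produced on this event contain at most $P\sqrt d$ indices in total, and success requires $s(i)$ to be among them. The success probability is therefore at most $1/4+P\sqrt d/(d-P)<2/3$.

**The bound $Q_R\ge c\rho$, for $R\le\infty$.** Let $A_t=\Gamma_{k-1}^t(\emptyset)$. By the minimality of $k$ and because $F\ne[P]$, we have $A_t\ne[P]$ for $t\le R$. Let $E_t$ be the event that, in each round $j\le t$, every query has $n_U=0$ for all $U\not\subseteq A_j$.

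By induction, $E_t$ has at most one history over $A_t$ after round $t$. If $U\not\subseteq A_{t+1}$, then $|U\setminus A_t|\ge k$. Since $n_U$ is an integer, (3) shows that each query removes probability at most $C/\rho$ from the event. With at most $c\rho$ queries, the failure criterion applies.

**The bound $Q_R\ge cG^{1/r}$, for $R<\infty$ and $r=r_R$.** Let $q=\max\{Q_R,\lceil1+\rho\rceil\}$. The previous bound and $Q_R\ge1$ give $q=O(Q_R)$. Pad each round to $q$ queries. It suffices to show that $b_r>\varepsilon\log d$ for a constant $\varepsilon>0$, so suppose otherwise.

Let $\lambda_t$ and $A_t$ now refer to the $(k,r+1)$-process. By the maximality of $r$, we have $A_R\ne[P]$. For $0\le m\le r$, put $H_t^m=\{i:\lambda_t(i)>m\}$. Note that $H_t^r=A_t$.

*Claim.* For each $t\le R$, there is an event $E_t$ of probability at least $1-t/(4R)$ that, after round $t$, has at most $e^{C_tb_m}$ histories over $H_t^m$ for every $0\le m\le r$. The constants $C_t$ do not depend on $\varepsilon$, provided $\varepsilon$ is small enough.

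The claim is trivial for $t=0$. Assume it for $t$. For $U\in\mathcal C'$, let $W=U\setminus A_t$, and let $\mathbf n_U\in\mathbb Z^q$ list the values of $n_U$ in round $t+1$. We obtain $E_{t+1}$ from $E_t$ by imposing two kinds of restriction.

1. If $|W|>k$, require $\mathbf n_U=0$. By (2), and by (3) with $H=A_t$, this removes probability at most $Ce^{(C_t+3)b_r}/d\le Cd^{-1/2}$.
2. If $|W|=k$ and $j=\max_{i\in W}\lambda_t(i)<r$, require $\|\mathbf n_U\|_2^2\le Kqe^{C_tb_j}/\rho$. The set $W$ is disjoint from $H_t^j$. So for a large constant $K$, (3) and Markov's inequality show that this removes probability at most $2^{-P}/(4R)$.

Together these remove probability at most $1/(4R)$. Under the second restriction, $\mathbf n_U$ takes at most $e^{Cb_{j+1}}$ values. For $j=0$ this is Lemma A.2. For $j\ge1$, each of the $q$ entries has modulus at most $e^{Cb_j}$ by (2), and $qb_j=b_{j+1}$.

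Now fix $m$ and the value of $s_H$, where $H=H_{t+1}^m\supseteq H_t^m\cup F$. There are at most $e^{C_tb_m}$ transcripts of the first $t$ rounds. Each determines the next queries, their terms $a_0(s_F)$, and all $\mathbf n_U$ with $U\subseteq H$.

If $U\not\subseteq H$, some coordinate of $U$ has level at most $m$ after round $t+1$. By the rules of the process, either $|W|>k$, or $|W|=k$ and $j+1\le m$. In both cases $\mathbf n_U$ takes at most $e^{Cb_m}$ values. Multiplying over $U$ proves the claim.

At $t=R$ and $m=r$, there are at most $d^{C_R\varepsilon}\le\sqrt d$ histories over $A_R$. The failure criterion gives a contradiction.

**The bound $Q_\infty\ge D\Lambda-C$.** Let $w_0=\log(2+1/\rho)$. Fix $j<D$, and start from an event that has at most one history over $B_j$. Suppose that, after $t$ further queries, the surviving event $E$ has at most $N_t$ histories over $B_j$, where $N_0=1$.

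Given $s_{B_j}$ and the history, the next response is determined by the integer $\xi=\sum_{U\not\subseteq B_j}n_U$. Each set in this sum has $|U\setminus B_j|\ge k$, so (3) gives $\mathbb E[\xi^2\mathbf 1_E]\le CN_t/\rho$. Discard the part of $E$ where $\xi^2>K2^tN_t/\rho$. For a large constant $K$, this part has probability at most $2^{-t}/(16D)$. We may then take
$$N_{t+1}=N_t\Big(1+2\sqrt{K2^tN_t/\rho}\Big).$$
Thus $\log N_{t+1}\le\frac32\log N_t+C(w_0+t)$. Summing the recursion gives $\log N_t\le C_1w_0(3/2)^t$ for a constant $C_1\ge1$.

Let $m$ be the largest integer with $C_1w_0(3/2)^m\le\frac14\log d$. If $m\le0$, then $\Lambda=O(1)$ and there is nothing to prove. Otherwise $m\ge\Lambda-O(1)$, and both $N_t$ and $1/\rho$ are at most $d^{1/4}$ for $t\le m$.

During these $m$ queries, also discard the event that $n_U\ne0$ for some $U\not\subseteq B_{j+1}$. Such a set has $|U\setminus B_j|\ge k+1$. By (3), this removes probability $O(md^{-1/2})=o(1)$.

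The block of $m$ queries therefore removes probability at most $1/(4D)$. The surviving event has at most $d^{1/4}$ histories over $B_j$, and at most one over $B_{j+1}$. Apply this for $j=0,\dots,D-1$. After $Dm$ queries, the failure criterion applies with $H=B_{D-1}$. Hence $Q_\infty>Dm\ge D\Lambda-C$. ∎

### A.3 Upper bounds

**Probes.** For each $U\in\mathcal C$, fix functions $T,T_i$ that witness detectability. Put
$$\psi_{U,\alpha}=T(y)\prod_{i\in U}T_i(x_{\alpha(i)}),\qquad \phi_{U,\gamma}=\sum_\alpha\gamma(\alpha)\psi_{U,\alpha},$$
where $\gamma$ is a real array indexed by $U$-tuples. Scale so that $\|\psi_{U,\alpha}\|^2=1/P!$. We use three properties.

- **(P1)** The mean $\mathbb E_s\psi_{U,\alpha}$ is zero unless $\alpha(U)\subseteq S$, and is nonzero for $\alpha=s_U$. All these means lie in a finite set $\mathcal B\ni0$ that does not depend on $d$.
- **(P2)** Each $\phi_{U,\gamma}$ is a query of type $\mathsf A$ with norm at most $\|\gamma\|_2$.
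- **(P3)** If $J=O(1)$ and $\tau\ge d^{-P}$, one query of type $\mathsf A$ estimates $\sum_{j\le J}\mathbb E_s\phi_{U_j,\gamma_j}$ within $C\tau\sum_j\|\gamma_j\|_2$.

For (P1), an irrelevant coordinate contributes an independent centered factor. If there is none, the mean depends only on $U$ and $s^{-1}\circ\alpha$. For (P2), probes with different images $\alpha(U)$ are orthogonal, and at most $P!$ tuples share an image.

Property (P3) needs an argument, because gradient queries are not closed under addition. Since some set is detectable, there is $\mathcal X_0\subset\mathcal X$ with $p=\mu_x(\mathcal X_0)\in(0,1)$. Let $\nu(x)=\#\{l:x_l\in\mathcal X_0\}$, and query
$$\phi=J\sum_{j\le J}\mathbf 1[\nu(x)\equiv j \bmod J]\,\phi_{U_j,\gamma_j}.$$
For each $x$ only one test function is used, so $\phi$ has type $\mathsf A$. Its norm is at most $J\sum_j\|\gamma_j\|_2$.

Conditionally on $y$ and the coordinates in $S\cup\alpha(U_j)$, at least $d-2P$ coordinates remain i.i.d. Also, $|1-p+p\zeta|<1$ for every $J$-th root of unity $\zeta\ne1$. So each residue of $\nu$ has conditional probability $1/J+O(e^{-cd})$. Since $\mathbb E_s|\psi_{U,\alpha}|\le1$ by Cauchy–Schwarz, the bias is at most $Ce^{-cd}d^{P/2}\sum_j\|\gamma_j\|_2$. This proves (P3).

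Let $\eta$ be the least gap between distinct elements of $\mathcal B$, and put $n_0=\lfloor\eta^2/(9\tau^2)\rfloor\ge1$. If $\gamma$ is the indicator of a block of at most $n_0$ tuples, the response has error at most $\eta/3$.

**Lemma A.3 (Sweeps).** *Suppose $\hat A\subseteq S$ is known. Let $0\le j\le P$ and $\sigma=\tau^2d^j$. There is a deterministic one-round procedure, called a $j$-sweep, that finds a subset of $S$ containing $\hat A$, $s(F)$, and every $s(U)$ with $U\in\mathcal C$ and $|s(U)\setminus\hat A|\le j$. It uses $O\big(1+(1+\sigma)\log d/h(\sigma)\big)$ queries, and $O(1)$ queries if $j=0$.*

*Proof.* Say that $\phi$ *separates* $s$ and $s'$ if $|\mathbb E_s\phi-\mathbb E_{s'}\phi|>2\tau\|\phi\|$. Fix $U\in\mathcal C$ and $j\ge1$. Let $\Omega$ be the set of $U$-tuples with at most $j$ entries outside $\hat A$, so that $\tau^2|\Omega|\le C\sigma$.

We construct queries that separate every pair $(s,s')$ with $s_U\in\Omega$ and $s(U)\not\subseteq s'([P])$. There are at most $d^{2P}$ such pairs. For $\gamma$ supported on $\Omega$, the difference of the two means is a linear form in $\gamma$ with at most $2\,P!$ nonzero coefficients. The coefficient of $\gamma(s_U)$ has modulus at least $\eta$.

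Suppose first that $\sigma$ is below a small constant. Draw the entries of $\gamma$ independently and uniformly from $[0,1]$. Then $\tau\|\phi_{U,\gamma}\|\le C\sqrt\sigma$. Conditioning on all entries except $\gamma(s_U)$ shows that separation fails with probability $O(\sqrt\sigma/\eta)\le\sigma^{1/4}$. By a union bound, some family of $O(1+\log d/\log(1/\sigma))$ queries separates all pairs.

Otherwise, assign the tuples independently and uniformly to $L=\lceil4(P!)^2+\sigma\rceil$ buckets. Cut each bucket into blocks of size at most $n_0$, and query the indicator of each block. This takes at most $L+|\Omega|/n_0=O(1+\sigma)$ queries. With probability at least $1-L^{-1/2}$, no other tuple in the linear form shares a bucket with $s_U$. The block containing $s_U$ then separates the pair. Since $\log L\asymp h(\sigma)=O(\log d)$, some choice of $O(\log d/h(\sigma))$ repetitions separates all pairs.

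Finally, suppose $\mathsf A=\mathsf{SQ}$ and $U$ is singular. Let $\Omega$ contain all $U$-tuples. Apply the first construction to the probes $\psi(y,x_\alpha)/\sqrt{P!}$, with $\psi$ as in Definition 2. The coefficient of $\gamma(s_U)$ can be made arbitrarily large while the norm bound stays fixed. So the failure probability can be made smaller than $d^{-2P}$, and one query suffices.

Issue these queries for all $U$. Add to $\hat A$ the intersection of the supports of all $s'$ compatible with the responses. The true $s$ is compatible, so the result lies in $S$. By separation, it contains the required sets. ∎

**Proof of part (c).** A $k$-sweep turns a superset of $s(A)$ into a superset of $s(\Gamma_k(A))$. So $\min\{R,P\}$ such sweeps recover $S$, using $O(1+G)$ queries. ∎

We also note that a $(k-1)$-sweep costs $O(1+\rho)$. If $\rho\le\sqrt d$, then $h(\rho/d)\ge\frac12\log d$ and the cost is $O(1)$. Otherwise the cost is $O((1+\rho/d)\log d)=O(\rho)$.

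**Channels.** A *channel* is a set $U\in\mathcal C$ together with a nonempty set $\Omega$ of $U$-tuples, at most one of which has all its entries in $S$. Call that tuple $\alpha_*$. For $\gamma$ supported on $\Omega$, (P1) gives
$$\mathbb E_s\phi_{U,\gamma}=\beta\,\gamma(\alpha_*),\qquad\beta\in\mathcal B.$$
If there is no such tuple, the mean is zero and we set $\beta=0$. The channel is *live* if $\beta\ne0$.

We create channels by color-coding [AYZ95]. Color $[d]$ independently and uniformly with $2P^2$ colors. With probability at least $3/4$, the elements of $S$ receive distinct colors. We work on this event. Outside it, the algorithm stops when its budget is spent. On the event, any product $\prod_{i\in U}X_i$ of nonempty subsets of distinct color classes is a channel.

**Lemma A.4 (Reading a label).** *Suppose a channel has $\tau^2|\Omega|\le\sigma$, and let $\pi:\Omega\to\{0,\dots,M-1\}$. One round of $O\big((1+\sigma)(1+\log M/h(\sigma))\big)$ queries determines $\beta$. If the channel is live, it also determines $\pi(\alpha_*)$.*

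*Proof.* If $\sigma$ is below a small constant, write $\pi$ in base $L=\lfloor\sigma^{-1/4}\rfloor$. Query $\gamma=\mathbf 1_\Omega$, and also query each digit of $\pi$ as an array. All errors are at most $L\sqrt\sigma<\eta/2$. So the responses determine $\beta$ and, if $\beta\ne0$, all the digits.

Otherwise use base $L=\lceil2+\sigma\rceil$, with at least one digit. For each digit, cut its level sets into blocks of size at most $n_0$ and query their indicators. This takes $O(1+\sigma)$ queries per digit. It reveals $\beta$ and, if $\beta\neq0$, the block containing $\alpha_*$. In both cases $\log L\asymp h(\sigma)$. ∎

We repeatedly split a set of size $n$ evenly into $M$ parts, some possibly empty. Each part has size at most $\max\{1,2n/M\}$.

**Upper bound in part (a).** Let $r=r_R$ and $q=\lceil1+\rho+G^{1/r}\rceil$. Put $d_0=d$ and $d_m=de^{-b_m}/(1+\rho)$ for $m\ge1$. Since $b_r\ge\log d$, we have $d_r<1$.

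The algorithm keeps a set $\hat A\subseteq S$, initially empty. For each color it keeps a candidate set, initially the whole color class. The candidate set always contains the relevant coordinate of that color, if there is one. It is reduced to a singleton when that coordinate enters $\hat A$.

In each round, run the following steps in parallel.

1. Perform a $(k-1)$-sweep.
2. Take each channel formed from the current candidate sets, and each $0\le m<r$ with $\tau^2|\Omega|\le\sigma_m:=\rho d_m/d$. Split each factor evenly into $\lceil2d/d_{m+1}\rceil$ parts. Use Lemma A.4 to learn whether the channel is live and, if so, which parts contain the entries of $\alpha_*$.

For every live channel, intersect the candidate sets with the parts found. These parts have size at most $\max\{1,d_{m+1}\}$. If such a part is a singleton, add its element to $\hat A$.

Step 2 makes $O(1)$ calls to Lemma A.4, each with $\log M=O(b_{m+1})$ by (2). For $m=0$, the cost is $O((1+\rho)(1+b_1/h(\rho)))=O(q)$. For $m\ge1$ we have $\sigma_m\le e^{-b_m}$, so the cost is $O(1+b_{m+1}/b_m)=O(q)$. The algorithm therefore uses $O(q)$ queries.

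Let $\lambda_t$ and $A_t$ refer to the $(k,r)$-process. We show by induction that, after round $t$, each $s(i)$ either lies in $\hat A$ or has a candidate set of size at most $d_{\lambda_t(i)}$. Since $d_r<1$, this implies $s(A_t)\subseteq\hat A$.

The statement holds at $t=0$. In round $t+1$, the sweep finds $s(F)$. Consider $U\in\mathcal C$ such that $W=U\setminus A_t$ has size at most $k$.

- If $|s(U)\setminus\hat A|<k$, the sweep finds all of $s(U)$.
- Otherwise $|W|=k$, and no element of $s(W)$ lies in $\hat A$. Put $m=\max_{i\in W}\lambda_t(i)$. The channel containing $s_U$ is live and has size at most $d^{k-1}d_m$. So step 2 either finds each element of $s(W)$ or reduces its candidate set to size at most $d_{m+1}$.

This accounts for every offer in the process. Since $A_R=[P]$, the algorithm ends with $\hat A=S$. ∎

**Upper bound in part (b).** If $\rho\le1/d$, part (c) gives $O(1)$ queries. So assume $\rho>1/d$, which implies $\tau\ge d^{-P}$.

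Each closure $\Gamma_{k-1}^P$ in Definition 4 costs $O(1+\rho)$ queries, using sweeps. It remains to implement $\Gamma_k$ with $\Lambda+O(\rho+\log\Lambda)$ queries.

Take all product channels whose factors are singletons from $\hat A$ or whole color classes, with at most $k$ of the latter. There are $O(1)$ of them. Every $s_U$ with $U\in\mathcal C$ and $|s(U)\setminus\hat A|\le k$ is the tuple $\alpha_*$ of a live one. So it suffices to find $\alpha_*$ in every live channel.

Say that a channel has *margin $w$* if $|\Omega|\le\max\{1,\tau^{-2}e^{-w}\}$. Initially all channels have margin $\log(1/\rho)$. Splitting $\Omega$ evenly into $\lceil2e^u\rceil$ parts, and keeping the part that contains $\alpha_*$, raises the margin by $u$.

By Lemma A.4, $O(1+\rho)$ queries identify the live channels $\Omega_1,\dots,\Omega_J$ and their values $\beta_1,\dots,\beta_J$, and raise their margins to $w_0=\log(2+1/\rho)$. The same lemma doubles any margin $w\ge w_0$ with $O(1)$ queries.

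Put $\varepsilon=1/(4\Lambda)<0.15$ and $w=Kw_0$, where $K$ is a large constant. With $O(\log\Lambda)$ doublings, give channel $j$ the margin $w_j=\varepsilon^{-j}w$, for $1\le j\le J$.

We now advance all channels with a single query, by superposition coding [Cov72]. Split $\Omega_j$ evenly into $L_j=\lceil2e^{(1/2-2\varepsilon)w_j}\rceil$ parts, labeled by $\pi_j\in\{0,\dots,L_j-1\}$. Take $\pi_j=0$ if $\Omega_j$ is a singleton. Set
$$\gamma_j=\beta_j^{-1}L_1\cdots L_{j-1}\,\pi_j.$$
The sum of the corresponding query means is an integer whose mixed-radix digits are the desired labels.

We have $\sum_{1\le l\le j}w_l\le w_j/(1-\varepsilon)$ and $(\frac12-2\varepsilon)/(1-\varepsilon)\le\frac12-\varepsilon$. Therefore
$$\tau\|\gamma_j\|_2\le\eta^{-1}L_1\cdots L_j\,e^{-w_j/2}\le\eta^{-1}3^Je^{-\varepsilon w_j}\le\eta^{-1}3^Je^{-w}.$$
For large $K$, (P3) estimates the integer with error below $1/2$. So one query multiplies $w$, and all the margins, by $\frac32-2\varepsilon$.

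Repeat until $w\ge2P\log d$, at which point every channel is a singleton. The number of repetitions is at most
$$1+\frac{\log(2P\log d/w_0)}{\log(3/2-2\varepsilon)}\le(\Lambda+O(1))(1+O(\varepsilon))=\Lambda+O(1).$$
Summing over the $D$ applications of $\Gamma_k$ completes the proof. ∎

## B Proofs of Technical Results

### B.1 Proof of Lemma A.1

We use the Hoeffding decomposition. The $U$-component of a function is obtained by centering each variable in $U$ and averaging over the others. Products of centered functions span a dense subspace of the $U$-components. Hence a nonempty $U$ is undetectable exactly when the $U$-component of $\mathbb E[T(y)|z]$ vanishes almost everywhere for each $T\in\Psi$.

**Case (i).** First let $\phi$ be bounded, and decompose it in $x$ as $\phi=\sum_{I\subseteq[d]}\phi^I(y,x_I)$. Terms with $I\not\subseteq S$ have mean zero under $\mathcal D_s$. Let $a_U(\alpha)$ be the $\mu$-expectation of $\phi^{\alpha(U)}$ evaluated at $x_\alpha=z_U$. Then $\mathbb E_s\phi=\sum_{U\subseteq[P]}a_U(s_U)$. Collect the terms with $U\subseteq F$ into $a_0$.

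Every other $U$ is nonsingular, so orthogonality gives
$$\sum_\alpha a_U(\alpha)^2\le\operatorname{amp}(U)^2\sum_\alpha\|\phi^{\alpha(U)}\|^2\le P!\operatorname{amp}(U)^2\|\phi\|^2.$$

It remains to discard the undetectable sets. Centering a bounded function of $(y,z_U)$ in each $z_i$, and then taking its $\mu$-expectation, is integration against a finite signed measure. If $U$ is undetectable, this measure vanishes on rectangles and is therefore zero. So $\operatorname{amp}(U)=0$.

For unbounded $\phi$, apply this to its truncations. Their means converge to $\mathbb E_s\phi$ for each $s$. The arrays $a_U$, $U\in\mathcal C'$, stay in a fixed finite-dimensional ball, so they converge along a subsequence. Then $a_0$ converges too, and the limit is the required decomposition.

In the remaining cases $F=\emptyset$. If $y$ is almost surely constant, the lemma is trivial, so assume it is not.

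**Case (ii).** The query has the form $y\,g(x)+g_0(x)$, and $\|\phi\|^2\ge\operatorname{Var}(y)\|g\|^2$. The term $g_0$ contributes a constant. Let $e_U$ be the $U$-component of $\mathbb E[y|z]$, and put $a_U(\alpha)=\mathbb E[g(x)e_U(x_\alpha)]$. This vanishes for undetectable $U$. Bessel's inequality gives $\|a_U\|_2^2\le P!\,\|e_U\|^2\|g\|^2$.

**Case (iv).** Let $\mathcal L(y,z)$ be the density, with Hoeffding components $\mathcal L_U$ in $z$. Put $a_U(\alpha)=\mathbb E_{\mathcal D_0}[\phi\,\mathcal L_U(y,x_\alpha)]$. Then $\mathbb E_s\phi=\sum_Ua_U(s_U)$, and Bessel's inequality gives the norm bound.

Let $U$ be undetectable, and take a countable dense subset of $\Psi$ in $L^2(\mu_y)$. For almost every $z_U$, the function $\mathcal L_U(\cdot,z_U)$ is orthogonal to this subset, and hence to all of $\Psi$. Since $\phi(\cdot,x)\in\Psi$ for almost every $x$, Fubini's theorem gives $a_U=0$.

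**Case (iii).** Write $\phi=g(x)\varphi'(f(x)-y)$. The function $|\varphi'|$ is bounded away from zero outside each neighborhood of $0$, and $y$ is not constant. So $\inf_u\mathbb E\,\varphi'(u-y)^2>0$, and thus $\|g\|\le C\|\phi\|$.

Let $\kappa_U(\cdot\,|z_U)$ be the $U$-component of the kernel $\mu_{y|z}$. For nonempty $U$, it is a signed measure of total mass zero. We have $\mathbb E_s\phi=\sum_Ua_U(s_U)$, where
$$a_U(\alpha)=\mathbb E_x\Big[g(x)\int\varphi'(f(x)-y)\,\kappa_U(dy|x_\alpha)\Big].$$

Suppose $U$ is undetectable. For almost every $z_U$, the integral $\int\varphi'(u-y)\kappa_U(dy|z_U)$ vanishes at all rational $u$. By dominated convergence, it vanishes at all real $u$ when $\varphi'$ is replaced by either one-sided derivative. Since $\varphi'$ is a fixed convex combination of these two derivatives, $a_U=0$.

For the norm bound, take $\|\gamma\|_2=1$ and put
$$\Xi(v)=\sum_\alpha\gamma(\alpha)\,\kappa_U\big((-\infty,v]\,\big|\,x_\alpha\big).$$
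The function $\varphi'$ is bounded and monotone, so its superlevel sets are half-lines. The layer-cake formula gives
$$\Big|\sum_\alpha\gamma(\alpha)a_U(\alpha)\Big|\le C\,\mathbb E\big[|g(x)|\sup_v|\Xi(v)|\big].$$
It therefore suffices to prove $\mathbb E\sup_v\Xi(v)^2\le C$. We use symmetrization and chaining, as is standard for U-processes [NP87]. By right-continuity and monotone convergence, we may restrict $v$ to a finite set.

*Symmetrization.* Let $\Phi_v(z_U)=\mathbb P(y\le v\,|\,z_U)$, and let $x'$ be an independent copy of $x$. For $V\subseteq U$, obtain $x_\alpha^V$ from $x_\alpha$ by using $x'$ in the positions in $V$. Then
$$\Xi(v)=\mathbb E_{x'}\sum_\alpha\gamma(\alpha)\sum_{V\subseteq U}(-1)^{|V|}\Phi_v(x_\alpha^V).$$
Swapping $x_l$ and $x'_l$ negates the inner sum when $l\in\alpha(U)$, and leaves it unchanged otherwise. Let $\epsilon_l$ be independent uniform signs. By Jensen's inequality and the triangle inequality, it suffices to bound $\mathbb E_\epsilon\max_vY(v)^2$ uniformly in $x,x',V$, where
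$$Y(v)=\sum_\alpha\gamma(\alpha)\Phi_v(x_\alpha^V)\prod_{l\in\alpha(U)}\epsilon_l.$$

*Chaining.* Put $m(v)=\sum_\alpha\gamma(\alpha)^2\Phi_v(x_\alpha^V)\in[0,1]$. Since $\Phi_v\in[0,1]$ is nondecreasing in $v$,
$$\mathbb E_\epsilon(Y(v)-Y(v'))^2\le P!\,|m(v)-m(v')|.$$
Bonami's inequality [Bon70] states that $\mathbb EY^4\le9^P(\mathbb EY^2)^2$ for every polynomial $Y$ of degree at most $P$ in independent uniform signs. Hence $\mathbb E_\epsilon Y(v)^4\le C$ and $\mathbb E_\epsilon(Y(v)-Y(v'))^4\le C|m(v)-m(v')|^2$.

At scale $j\ge0$, partition the values $v$ according to $\lfloor2^jm(v)\rfloor$, and pick one representative in each cell. There are $O(2^j)$ increments from a representative to that of its parent cell, each with fourth moment $O(4^{-j})$. Their maximum has $L^4$ norm $O(2^{-j/4})$. At a fine enough scale, $m$, and hence $Y$, is constant on cells. Summing over $j$ proves the bound. ∎

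### B.2 Proof of Lemma A.2

For any $u>0$, the count is at most $e^{uKq/\rho}\big(\sum_{j\in\mathbb Z}e^{-uj^2}\big)^q$. If $\rho\le1$, take $u=\rho$, so that the sum is at most $1+\sqrt{\pi/\rho}$. If $\rho>1$, take $u=\log(2\rho)$, so that the sum is at most $1+2/\rho$. Taking logarithms gives the claim in both cases. ∎

### B.3 Proof of Proposition 6.1

**(a)** The increasing $k$-tuples form a live channel, with no coloring needed. So the algorithm for Theorem 5.1(b) becomes deterministic. The lower bound follows from the same theorem.

**(b)** The upper bound is Theorem 5.1(c). For the lower bound, identify a hypothesis with an ordered pair $(I,I')$ of disjoint $k$-sets. A query of norm $1$ has mean
$$\mathbb E_{\mathcal D_0}\phi+\tfrac12\big(a(I)-a(I')\big),\qquad a(I)=\mathbb E_{\mathcal D_0}\Big[\phi\,y\prod_{l\in I}x_l\Big],$$
and $\sum_Ia(I)^2\le1$.

Run a deterministic algorithm on the responses $\mathbb E_{\mathcal D_0}\phi$. This fixes its $q$ queries, which we normalize. Let $\mathbf n(I)\in\mathbb Z^q$ list their values $a(I)/\tau$, rounded toward zero. At least half of the $k$-sets have $\|\mathbf n(I)\|_2^2\le Cq/\rho$.

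If $q\le cG$, Lemma A.2 allows at most $\sqrt d$ such vectors. So $\Omega(d^{k-1/2})$ sets share one vector. Each $k$-set meets $O(d^{k-1})$ others, so three of these sets, $I_1,I_2,I_3$, are pairwise disjoint. For every query, their values $a(\cdot)$ differ by less than $2\tau$. The responses are therefore valid for both $(I_1,I_2)$ and $(I_1,I_3)$, whose supports differ. ∎

### B.4 Proof of Proposition 6.2

**(a)** The function $\sqrt{2/m}\sum_{j=1}^m\cos\big(2\pi j(y-\sum_iz_i)\big)$ is bounded and centered in each $z_i$. It has norm $1$ and $\mu$-mean $\sqrt{2m}$. So $F=[P]$ for $\mathsf{SQ}$, and Remark 5.2 applies.

The label is independent of any $P-1$ coordinates, while $\operatorname{sign}(\frac12-y)$ is a nonconstant function of $z$. So $[P]$ is the only detectable set for the $\ell_1$ loss. Theorem 5.1 gives $\Theta(d^P)$ queries.

**(b)** Away from its kink, the hinge loss has derivative $-y\,\mathbf 1[uy<1]$. Let $m=\min_lx_l$, attained at the index $\iota$. Taking $f(x)=1/(2m)$ shows that
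$$\phi=\iota\,m^{-2}\,\mathbf 1[\varepsilon^2<m<\varepsilon]\;y\,\mathbf 1[y<2m]$$
is a hinge-loss query. For each value of $\iota$, the joint density of $(\iota,m)$ is $(1-m)^{d-1}$.

When $\iota=s(1)$, we have $y=m$. When $\iota\ne s(1)$, the conditional mean of $y\,\mathbf 1[y<2m]$ is $O(m^2)$. Under $\mathcal D_0$, its conditional second moment is $O(m^3)$. Therefore
$$\mathbb E_s\phi=s(1)\log(1/\varepsilon)+O_d(\varepsilon),\qquad\|\phi\|^2=O_d(\log(1/\varepsilon)).$$
For fixed $d$ and $\tau$ and small enough $\varepsilon$, dividing the response by $\log(1/\varepsilon)$ and rounding gives $s(1)$. ∎

## C Proof of Theorem 7.1

When $F=\emptyset$, Appendix A uses the input distribution only through Lemma A.1 and (P1)–(P3). We verify these for mixtures.

**Lower bounds.** Run cases (ii)–(iv) of Appendix B.1 conditionally on $\theta$. Take Hoeffding components with respect to $\theta$, and keep the reference label law $\mu_y$ fixed. This gives arrays $a_U^\theta$, and we set $a_U=\mathbb E\,a_U^\theta$.

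Write $\|\cdot\|_\theta$ for the conditional $L^2$ norm. In cases (ii) and (iii), we get $\|a_U^\theta\|_2\le C\|g\|_\theta(1+\|e\|_\theta)$, where $e=\mathbb E[y|z]$ in case (ii) and $e=0$ in case (iii). In case (iv), we get $\|a_U^\theta\|_2\le C\|\mathcal L\|_\theta\|\phi\|_\theta$. The Minkowski and Cauchy–Schwarz inequalities then give $\|a_U\|_2\le C\|\phi\|$.

In each case, the vanishing argument uses only countably many $T\in\Psi$. The $T_i$ may be restricted to indicators from a countable generating algebra. So an undetectable $U$ has $a_U^\theta=0$ for almost every $\theta$.

**Upper bounds.** Reserve a uniformly random set $Z$ of $\lfloor d/(20P)\rfloor$ coordinates. It misses $S$ with probability at least $19/20$. Together with the coloring, the failure probability stays below $1/3$. From now on, consider only tuples and hypotheses that avoid $Z$. We use disjoint parts of $Z$ for three purposes.

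1. Let $J$ bound the number of channels in Appendix A. It depends only on $P$. Order $\mathcal X$ by a Borel injection into $\mathbb R$. Among $J$ reserved coordinates, let $I_j$ indicate that the $j$-th is the strict maximum. These events are disjoint and have a common conditional probability $p(\theta)$. This probability is positive unless $\theta$ is a point mass, and in that case $m_U(\theta)=0$.

2. For $U\in\mathcal C$, fix witnesses $T,T_i$. Let $\omega_U$ be the sign of the conditional expectation of $p(\theta)m_U(\theta)$ given $n$ further reserved coordinates. The measure $\theta$ is almost surely a function of the infinite input sequence. By martingale convergence, $\mathbb E[\omega_U\,p(\theta)m_U(\theta)]>0$ for some $n$ independent of $d$.

3. Split the rest of $Z$ into blocks $Z_1,\dots,Z_P$, each of size $\Omega(d)$.

Define the probes
$$\psi^{(j)}_{U,\alpha}=I_j\,\omega_U\,T(y)\prod_{i\in U}\Big(T_i(x_{\alpha(i)})-\frac1{|Z_i|}\sum_{l\in Z_i}T_i(x_l)\Big).$$

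Given $\theta$, the reserved coordinates are independent of one another and of the remaining data. So in computing a mean we may replace each block average by $\theta T_i$. The mean vanishes unless $\alpha(U)\subseteq S$. Otherwise it depends only on $U$ and $s^{-1}\circ\alpha$, and it is positive at $\alpha=s_U$. It does not depend on $j$. This is (P1).

For (P2), condition on $\theta$. Write each factor as $\xi_i(x_{\alpha(i)})-\bar\xi_i$, where $\xi_i=T_i-\theta T_i$ and $\bar\xi_i$ is its average over $Z_i$. Expand the product, and consider the term that uses the averages for $i\in V$.

These averages are conditionally independent and contribute a factor $O(d^{-|V|/2})$ to the norm. The remaining coefficient array is obtained by summing $\gamma$ over the entries in $V$, so its norm is at most $d^{|V|/2}\|\gamma\|_2$. By orthogonality, each term has norm $O(\|\gamma\|_2)$, uniformly in $\theta$. Rescaling the probes by a constant gives (P2).

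For (P3), use the probes $\psi^{(j)}$ for the $j$-th summand. The indicators $I_j$ have disjoint supports, so the sum is itself a query of type $\mathsf A$. Its mean is exactly the required sum, and its norm is at most $\sum_j\|\gamma_j\|_2$. ∎
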